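# DOMINATING ESTIMATORS OF EIGENVALUES WITH VANISHING RISK RATIO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of $\Sigma$ are estimated from $S\sim W_p(k,\Sigma)$ under the sum of squared errors. Let $l$ be the vector of eigenvalues of $S$ and let $r=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. For all $p,k\ge2$, every multiple $cl$ is shown to be dominated by an estimator in closed form. This includes the multiple and the singular cases left open by Dey (1988). If also $p\le k^2$ and $c\ge1/(k+2)$, a dominating estimator is constructed whose risk, at every $\Sigma$, is at most $C/\log^2(2+r^2/k)$ times that of $cl$, where $C$ is an absolute constant. Over spectra in $[1,4]$, the estimator $l/k$ can be improved uniformly by an unbounded factor if and only if $k=o(p^2)$.

*Key words and phrases:* Wishart distribution, eigenvalues, inadmissibility, effective rank, Marchenko–Pastur equation.

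## 1. Introduction and summary

We study how much can be gained by an estimator of eigenvalues that is required never to lose to the usual one. Suppose $S\sim W_p(k,\Sigma)$, where $\Sigma$ is positive definite and $k$ is a positive integer, so that $S$ may be singular. Let $\lambda$ and $l$ be the vectors of decreasingly ordered eigenvalues of $\Sigma$ and $S$. The risk of an estimator $\delta$ is

$$R(\delta)=E\|\delta-\lambda\|^2=E\sum_{i=1}^p(\delta_i-\lambda_i)^2. \tag{1.1}$$

We write $T=\operatorname{tr}\Sigma$, $Q=\operatorname{tr}\Sigma^2$ and $R_0=R(l/k)$. The effective rank is $r=T^2/Q\in[1,p]$. The letter $C$ denotes an absolute constant, which may change from line to line.

For $k>p+1$ and $c\ne1/(k+2/p)$, Dey (1988, Theorem 2.1) proved that $cl$ is dominated by the estimator with components

$$cl_i-b|S|^{1/p} \tag{1.2}$$

for suitable $b$. The gain can be very small: for the maximum likelihood estimator $l/k$ it never exceeds the fraction $32/p^2$ of the risk (Remark 2.1). Jin (1993) gave further dominating estimators under the same loss. We know that note through Sheena and Takemura (2011), who found an admissible estimator under a scale invariant loss.

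A second line of work obtains consistency in high dimensions, without dominance. El Karoui (2008) and Ledoit and Wolf (2015) inverted the Marchenko–Pastur equation. Tarrago (2020) and Deitmar (2025) analysed such inversions at a distance from the spectrum. Kong and Valiant (2017) used moments to bound the worst case error over bounded spectra, and Bakshi *et al.* (2026) found the optimal worst case rate for a quantum analogue. A worst case bound does not settle the comparison with $l/k$ at a given $\Sigma$. Indeed, $R_0=p(p+1)/k$ at $\Sigma=I$, while $R_0=O(p/k+p^3/k^2)$ for the evenly spread spectra of Section 5. A logarithmic gain in the worst case is therefore compatible with a polynomial loss elsewhere.

In Section 2 we dominate $cl$ for all $c>0$ and all $p,k\ge2$. Section 3 proves a stability inequality for the Marchenko–Pastur map. Section 4 combines these in our main result, Theorem 4.2. For $2\le p\le k^2$ and $c\ge1/(k+2)$, it gives an estimator $\delta$ such that, for every $\Sigma$,

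$$R(\delta)<R(cl)\qquad\text{and}\qquad R(\delta)\le\frac{C}{\log^2(2+r^2/k)}\,R(cl). \tag{1.3}$$

For smaller $c$, the second bound holds with the extra factor $p/\min(r,k)$. No boundedness, separation or regularity of the spectrum is assumed. Finally, Section 5 shows that for $1/(k+2)\le c\le1/k$ and spectra in $[1,4]$, no estimator has a uniformly vanishing risk ratio unless $p^2/k\to\infty$.

## 2. Improved estimators for every multiple

The law of $l$ depends only on $\lambda$, so we take $\Sigma$ diagonal. We use the Wishart moments

$$E\operatorname{tr}S=kT,\qquad \operatorname{Var}(\operatorname{tr}S)=2kQ,\qquad A:=E\|l\|^2=k(k+1+r)Q.$$

The triangle inequality gives $\sqrt{R_0}\ge\sqrt A/k-\sqrt Q$, whence

$$R_0\ge Q\big(\sqrt{1+r/k}-1\big)^2\ge\frac{Q}{4k}\,\frac{r^2}{k+r}. \tag{2.1}$$

For the rest of this section let $p,k\ge2$. Put $e_2(a)=\sum_{i<j}a_ia_j$ and

$$c_k=\frac1{k+6/5},\qquad c'=\min(c,c_k),\qquad g=\frac1{k+1}-c'>0.$$

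Our first competitor of $cl$ has components

$$\delta_i^0=c'l_i+\frac{2g}{p-1}\,\frac{e_2(l)}{\operatorname{tr}S}. \tag{2.2}$$

Its analysis needs two lemmas. Both use the identity $e_2(l)=\sum_{i<j}m_{ij}$, where $m_{ij}\sim\lambda_i\lambda_j\chi_k^2\chi_{k-1}^2$ is a principal $2\times2$ minor of $S$ and the two chi-square factors are independent. In particular, $Ee_2(l)=k(k-1)e_2(\lambda)$.

**LEMMA 2.1.** *The quantity $B=E\sum_il_i\lambda_i$ satisfies $B\le c_kA$.*

PROOF. The Cauchy–Schwarz inequality gives $B\le\sqrt{AQ}$. Since $(\operatorname{tr}S)^2=\|l\|^2+2e_2(l)$ and $T^2=Q+2e_2(\lambda)$, it also gives

$$T\operatorname{tr}S\ge\sum_il_i\lambda_i+2\sum_{i<j}\sqrt{m_{ij}\lambda_i\lambda_j}.$$

Now $E\sqrt{m_{ij}}=(k-1)\sqrt{\lambda_i\lambda_j}$. Hence $B\le kT^2-2(k-1)e_2(\lambda)=uQ$, where $u=k+r-1$. As $A=k(u+2)Q$,

$$A/B\ge\max\big\{\sqrt{k(u+2)},\ k(u+2)/u\big\}.$$

For $k\ge2$, the number $u_0=k+6/5$ satisfies $k(u_0+2)\ge u_0^2$. So the first entry is at least $u_0$ when $u\ge u_0$, and the second is at least $u_0$ when $u\le u_0$. ∎

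**LEMMA 2.2.** $\;T\,E\{e_2(l)/\operatorname{tr}S\}\ge k(k-1)e_2(\lambda)/(k+1)$.

PROOF. Let $E'$ denote expectation after weighting the law of $S$ by $m_{ij}/Em_{ij}$. It suffices to prove $E'(T/\operatorname{tr}S)\ge1/(k+1)$.

The weighting raises the degrees of freedom of the $\{i,j\}$ block to $k+2$. The other diagonal entries keep their laws and remain independent of that block. Thus $G=(S_{ii}/\lambda_i+S_{jj}/\lambda_j)/2$ is gamma with shape $k+2$ and scale 1, and

$$Y:=E'(\operatorname{tr}S/T\mid G)=vG+(1-v)k,\qquad v=(\lambda_i+\lambda_j)/T.$$

We have $E'G^{-1}=kE'G^{-2}=1/(k+1)$. The inequalities of Jensen and Cauchy–Schwarz now give

$$E'\frac T{\operatorname{tr}S}\ge E'Y^{-1}\ge\frac{(E'G^{-1})^2}{E'(YG^{-2})}=\frac1{k+1}.\qquad∎$$

**THEOREM 2.1.** *For $p,k\ge2$, every $c>0$ and every $\Sigma$,*

$$R(cl)-R(\delta^0)\ge(c-c')^2A+\frac{2g^2k(k-1)}{p-1}\,e_2(\lambda)\ge\frac{e_2(\lambda)}{Cpk^2}>0. \tag{2.3}$$

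PROOF. Since $R(cl)=c^2A-2cB+Q$, Lemma 2.1 gives

$$R(cl)-R(c'l)=(c-c')^2A+2(c-c')(c'A-B)\ge(c-c')^2A. \tag{2.4}$$

Put $b=2g/(p-1)$. By Lemma 2.2 and the inequality $e_2(l)\le(p-1)(\operatorname{tr}S)^2/(2p)$,

$$\begin{aligned}R(\delta^0)-R(c'l)&=2bE\Big\{c'e_2(l)-\frac{Te_2(l)}{\operatorname{tr}S}\Big\}+pb^2E\frac{e_2(l)^2}{(\operatorname{tr}S)^2}\\&\le k(k-1)e_2(\lambda)\{-2bg+(p-1)b^2/2\}.\end{aligned}$$

This proves the first inequality. The second follows from $g\ge1/\{5(k+1)(k+6/5)\}$. ∎

*Remark 2.1.* Let $k>p+1$ and $d_c=c(k+2/p)-1$. By equation (2.2) of Dey (1988), the gain of (1.2) over $cl$ is

$$2bd_cT\,E|S|^{1/p}-pb^2E|S|^{2/p}\le d_c^2T^2/p.$$

For $c=1/k$, (2.1) shows that this is at most $32R_0/p^2$. For any $c\ge1/(k+2/p)$ we have $0\le d_c\le(k+1)(c-c_k)$ and $A\ge(k+1)^2T^2/p$. By (2.4), the risk of (1.2) is then at least $R(c_kl)$, whatever $b$ may be.

## 3. Stability of the Marchenko–Pastur map

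In this section $\lambda$ and $\mu$ are arbitrary decreasingly ordered vectors in $[0,\infty)^p$. A *profile* is a bounded, nonnegative, nonincreasing function on $(0,p/k)$. A vector is identified with the profile $\lambda(t)=\lambda_{\lceil kt\rceil}$. We put

$$\|a\|^2=k\int a^2\,dt,\qquad d(a,b)=\|a-b\|/\sqrt k,$$

so that $\|\cdot\|$ extends the Euclidean norm. For a profile $a$, define

$$\gamma_a(z)=\int\frac{a}{z-a}\,dt,\qquad L_a(z)=\int\log\Big(1-\frac az\Big)dt,$$

with principal logarithms. Thus $zL_a'(z)=\gamma_a(z)$.

We use the following theorem of Marchenko and Pastur (1967), in the form of Silverstein and Bai (1995). Let $Z$ be an $mp\times mk$ standard normal matrix and $D=\operatorname{diag}(\lambda)\otimes I_m$. Let $a^{(m)}(t)$ be the $\lceil mkt\rceil$-th largest eigenvalue of $D^{1/2}ZZ'D^{1/2}/(mk)$. As $m\to\infty$, almost surely $a^{(m)}$ converges almost everywhere to a nonrandom profile $\alpha=\mathcal M\lambda$. For $z$ in the upper half-plane $\mathbb H$, the number $w=z/(1+\gamma_\alpha(z))$ is the unique solution in $\mathbb H$ of

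$$z=w(1+\gamma_\lambda(w)). \tag{3.1}$$

Here $-1/w$ is the limiting Stieltjes transform of $Z'DZ/(mk)$.

The map $\mathcal M$ is homogeneous. By Weyl's inequalities for $Z'DZ$, it is order preserving and continuous. Expanding (3.1) at infinity gives

$$\int\alpha=\int\lambda,\qquad\int\alpha^2=\int\lambda^2+\Big(\int\lambda\Big)^2.$$

With $\psi(g)=g-\log(1+g)$, we also have

$$\gamma_\alpha(z)=\gamma_\lambda(w)=:\gamma,\qquad L_\alpha(z)=L_\lambda(w)+\psi(\gamma). \tag{3.2}$$

Indeed, both sides of the last identity vanish at infinity, and $\gamma(dz/z-dw/w)=d\psi(\gamma)$.

Conversely, start from a nonreal $w$ with $\theta(w):=\int\lambda^2|w-\lambda|^{-2}dt<1$, and define $z$ by (3.1). Then $\operatorname{Im}z=(1-\theta(w))\operatorname{Im}w$, so (3.2) holds by uniqueness and conjugation. By continuity, it also holds for $w<0$ when $\theta(w)<1$ and $|\gamma_\lambda(w)|<1$.

We now pass to square roots. Let $\nu_a$ be the symmetric measure that places mass $\frac12a(t)\,dt$ at each of $\pm\sqrt{a(t)}$. Put

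$$G_a(\zeta)=\zeta\gamma_a(\zeta^2)=\int\frac{d\nu_a(s)}{\zeta-s},\qquad J_a(\zeta)=\int\frac{d\nu_a(s)}{|\zeta-s|^2}=\int\frac{a(a+|\zeta|^2)}{|\zeta^2-a|^2}\,dt.$$

Then $\theta(\zeta^2)\le J_\lambda(\zeta)$, and $J_a(\zeta)\le|G_a(\zeta)|/\operatorname{Im}\zeta$ on $\mathbb H$. Fix $\varepsilon=10^{-4}$, and call $\omega\in\mathbb H$ *good for $\lambda$* if

$$|G_\lambda(\omega)|\le\varepsilon\operatorname{Im}\omega.$$

At a good point, (3.2) holds with $w=\omega^2$.

For profiles with $\int a=\int b$, put $N_{ab}(s)=s|s|\big(|\{a>s^2\}|-|\{b>s^2\}|\big)$, where $|\cdot|$ also denotes Lebesgue measure. From $\log(1-a/z)=\int_0^a(x-z)^{-1}dx$ we obtain

$$\Phi_{ab}(\zeta):=\zeta^2\{L_a(\zeta^2)-L_b(\zeta^2)\}=\int_{\mathbb R}\frac{N_{ab}(s)}{s-\zeta}\,ds.$$

Let $\Phi_{ab}^*(y)$ be the supremum of $|\Phi_{ab}|$ over the cone $\{\zeta\in\mathbb H:\operatorname{Im}\zeta\ge|y-\operatorname{Re}\zeta|\}$. Let $N_{ab}^*$ be the Hardy–Littlewood maximal function of $N_{ab}$. The maximal theorem and M. Riesz's theorem (Garnett (1981), Chapters I and III) give the $L^{3/2}(\mathbb R)$ bound

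$$\|\Phi_{ab}^*\|_{3/2}+\|N_{ab}^*\|_{3/2}\le C\|N_{ab}\|_{3/2}. \tag{3.3}$$

The stability theorem needs four lemmas. Throughout, $\alpha=\mathcal M\lambda$, $\beta=\mathcal M\mu$ and $\int\lambda=\int\mu$.

**LEMMA 3.1.** *Let $\omega$ be good for $\lambda$, and let $\eta=\operatorname{Im}\omega$.*

(a) *We have $|G_\alpha(\omega)|\le2\varepsilon\eta$ and $|\Phi_{\alpha\lambda}(\omega)|\ge|G_\lambda(\omega)|^2/4$.*

(b) *If $\omega$ is also good for $\mu$, then $|\Phi_{\lambda\mu}(\omega)|\le C\sup_{|\zeta-\omega|\le\eta/4}|\Phi_{\alpha\beta}(\zeta)|$.*

PROOF. On the disc $|g|\le\varepsilon\eta/|\omega|$, put $\zeta_g=\omega\sqrt{1+g}$ and $\Gamma(g)=\gamma_\alpha(\zeta_g^2)$. Note that $|\zeta_g-\omega|\le\varepsilon\eta$. The point $\gamma=\gamma_\lambda(\omega^2)$ lies in the disc, and $\Gamma(\gamma)=\gamma$ by (3.2). Hence $J_\alpha(\zeta_\gamma)\le\varepsilon(1+\varepsilon)/(1-\varepsilon)$. For real $s$ we have $|\zeta_g-s|\ge(1-3\varepsilon)|\zeta_\gamma-s|$. Therefore $|\Gamma'(g)|\le J_\alpha(\zeta_g)/|1+g|\le2\varepsilon$, and

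$$|\Gamma(g)-\gamma|\le2\varepsilon|g-\gamma|. \tag{3.4}$$

For $g_1$ in the disc, (3.2) gives

$$L_\alpha(\zeta_{g_1}^2)-\psi(g_1)-L_\lambda(\omega^2)=\int_\gamma^{g_1}\frac{\Gamma(g)-g}{1+g}\,dg. \tag{3.5}$$

The integrand differs from $\gamma-g$ by at most $4\varepsilon|\gamma-g|$. So the modulus of (3.5) lies between $|g_1-\gamma|^2/4$ and $|g_1-\gamma|^2$. Taking $g=0$ in (3.4) and $g_1=0$ in (3.5) proves (a).

For (b), take $g_1=\gamma_\mu(\omega^2)$ and put $F(\zeta)=L_\alpha(\zeta^2)-L_\beta(\zeta^2)$. By (3.5), and (3.2) for $\mu$,

$$|L_\lambda(\omega^2)-L_\mu(\omega^2)|\le|F(\zeta_{g_1})|+|g_1-\gamma|^2.$$

By (3.4),

$$(1-2\varepsilon)|g_1-\gamma|\le|\Gamma(g_1)-g_1|=|\zeta_{g_1}F'(\zeta_{g_1})|/2.$$

Also $|g_1-\gamma|\le2\varepsilon\eta/|\omega|$. Thus $|g_1-\gamma|^2\le\eta|F'(\zeta_{g_1})|$. Cauchy's estimate now proves (b), since $|\omega|\le\frac43|\zeta|$ when $|\zeta-\omega|\le\eta/4$. ∎

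The next lemma is proved by opening a gap in the spectrum. It rests on the limiting form of the exact separation property of Bai and Silverstein (1999), which we read off from (3.2).

**LEMMA 3.2.** *Let $s=\sqrt{\lambda_j}$. If $s+\mathrm i\eta$ is good for $\lambda$, then $|\sqrt{\alpha(t)}-s|\le3\eta$ for almost every $t\in((j-1)/k,j/k)$.*

PROOF. Put $y=s\pm2\eta$, with the plus sign for the upper bound and the minus sign for the lower bound. In the second case we may assume $s>3\eta$, so $y\ge\eta$ in both cases. Form $\lambda'$ by moving every $\sqrt{\lambda_m}\in(y-\eta,y+\eta)$ to $y\pm\eta$.

Since $J_\lambda(s+\mathrm i\eta)\le\varepsilon$, this removes mass at most $20\varepsilon\eta^2$ from $\nu_\lambda$. It adds at most nine times as much. Hence

$$|G_{\lambda'}(s+\mathrm i\eta)|\le201\varepsilon\eta,\qquad J_{\lambda'}(s+\mathrm i\eta)\le201\varepsilon.$$

Every $v$ in the support of $\nu_{\lambda'}$ has $|y-v|\ge\eta$, and so $|s+\mathrm i\eta-v|\le4|y-v|$. It follows that

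$$J_{\lambda'}(y)\le16\cdot201\varepsilon<1,\qquad|G_{\lambda'}(y)|\le201(1+4\sqrt5)\varepsilon\eta\le\eta/2.$$

Thus $z_0=y^2(1+\gamma_{\lambda'}(y^2))$ is positive and $|\sqrt{z_0}-y|\le\eta/2$.

Apply (3.2) to $\lambda'$ and $\alpha'=\mathcal M\lambda'$, take imaginary parts, and let $w\to y^2$ in $\mathbb H$. The argument of $1-a/z$ lies in $[0,\pi]$. It tends to $\pi$ for $a>z_0$ and to $0$ for $a<z_0$. Therefore

$$|\{\alpha'>z_0\}|\le|\{\lambda'>y^2\}|\le|\{\alpha'\ge z_0\}|.$$

With the plus sign, the middle term is at most $(j-1)/k$ and $\alpha\le\alpha'$, so $\alpha(t)\le z_0$. With the minus sign, it is at least $j/k$ and $\alpha\ge\alpha'$, so $\alpha(t)\ge z_0$. ∎

**LEMMA 3.3.** *Let $h\ge0$ be even and 1-Lipschitz, with $H=\int h^3<\infty$. Let $a,b$ be profiles with equal integrals. Suppose that $\nu=\nu_a$ and $\nu=\nu_b$ both satisfy*

$$\nu([y-\rho,y+\rho])\le\rho^2\qquad\text{whenever }\rho\ge h(y),\ \rho>0. \tag{3.6}$$

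*Then, with $d=d(a,b)$,*

$$\int h|N_{ab}|+\int|N_{ab}|^{3/2}\le C(d\sqrt H+d^2).$$

PROOF. Let $I_t$ be the open interval between $\sqrt{a(t)}$ and $\sqrt{b(t)}$, and let $s_t$ be its right endpoint. Then $s_t|I_t|\le|a(t)-b(t)|$. By monotonicity of the profiles,

$$|N_{ab}(y)|=y^2|\{t:y\in I_t\}|\qquad\text{for almost every }y>0. \tag{3.7}$$

If $|y-s|\le h(s)/2$, then $h(y)\ge h(s)/2\ge|y-s|$. Hence $h(s)^2\le2\int_{|y-s|\le h(y)}h(y)\,dy$, and (3.6) gives $\int h^2d\nu\le2H$. By (3.7) and the Cauchy–Schwarz inequality,

$$\int h|N_{ab}|\le2\int s_t^2|I_t|\,\{h(s_t)+|I_t|\}\,dt\le4d\sqrt H+2d^2.$$

Next, put $V(y)=y^2\int_{\{t:y\in I_t\}}|I_t|\,dt$, so that $\int_0^\infty V\le d^2$. Split the set in (3.7) according to whether $|I_t|\le\rho$. For positive $\rho\ge h(y)$, this gives $|N_{ab}(y)|\le4\rho^2+V(y)/\rho$. Hence $|N_{ab}|\le5\max(h,V^{1/3})^2$, and so $|N_{ab}|^{3/2}\le C(h|N_{ab}|+V)$ on $(0,\infty)$. Integration finishes the proof. ∎

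Now define the local scale

$$h_\lambda(y)=\sup\{(\operatorname{Im}\omega-|y-\operatorname{Re}\omega|)_+:\ \omega\in\mathbb H\text{ is not good for }\lambda\},$$

with $\sup\emptyset=0$. This function is even and 1-Lipschitz. A point that is not good satisfies $\varepsilon\operatorname{Im}\omega\cdot\operatorname{dist}(\omega,\operatorname{supp}\nu_\lambda)<\int\lambda$. So $h_\lambda$ is bounded and $O(1/|y|)$ at infinity.

Every $\omega\in\mathbb H$ with $\operatorname{Im}\omega\ge h_\lambda(\operatorname{Re}\omega)$ is good. Since $\nu_a([y-\rho,y+\rho])\le2\rho|G_a(y+\mathrm i\rho)|$, Lemma 3.1(a) shows that $\nu_\lambda$ and $\nu_\alpha$ satisfy (3.6) with $h=h_\lambda$.

**LEMMA 3.4.** $\;\int h_\lambda^3\le C\,d(\lambda,\alpha)^2$.

PROOF. If $h_\lambda(y)>0$, choose a point $\omega$ that is not good and has $\operatorname{Im}\omega-|y-\operatorname{Re}\omega|\ge h_\lambda(y)/2$. Move it upwards until $|G_\lambda(\omega)|=\varepsilon\operatorname{Im}\omega$. Lemma 3.1(a) then gives $\Phi_{\alpha\lambda}^*(y)\ge\varepsilon^2h_\lambda(y)^2/16$. By (3.3) and Lemma 3.3, the finite number $H=\int h_\lambda^3$ satisfies $H\le C(d\sqrt H+d^2)$, where $d=d(\lambda,\alpha)$. The assertion follows. ∎

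The trade-off between $1/n$ and $C^n$ in the next theorem comes from Jackson's approximation method, as in Proposition 1 of Kong and Valiant (2017). The new feature is the coefficient of $1/n$, which is the actual displacement $d(\lambda,\mathcal M\lambda)$. The first step of the proof adapts the comparison of Wasserstein and Zolotarev distances (see Rio (2009)).

**THEOREM 3.1.** *If $\sum_i\lambda_i=\sum_i\mu_i$, then for every integer $n\ge1$,*

$$d(\lambda,\mu)\le\frac Cn\,d(\lambda,\mathcal M\lambda)+C^n\,d(\mathcal M\lambda,\mathcal M\mu).$$

PROOF. It suffices to treat $n\ge n_0$, for an absolute constant $n_0\ge4$. Put

$$W=d(\lambda,\mu),\qquad\Delta=d(\alpha,\beta),\qquad U=d(\lambda,\alpha)+W+\Delta,$$

and let $h=\max(h_\lambda,h_\mu)$ and $N=N_{\lambda\mu}$. Since $d(\mu,\beta)\le U$, Lemmas 3.3 and 3.4 together with (3.3) give

$$\|h\|_3\le CU^{2/3},\quad\int h|N|\le CWU,\quad\|N^*\|_{3/2}\le CU^{4/3},\quad\|\Phi_{\alpha\beta}^*\|_{3/2}\le C(\Delta U)^{2/3}. \tag{3.8}$$

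*Step 1: a test function.* Let $I_t$ and $s_t$ be as in Lemma 3.3 for the pair $\lambda,\mu$, and let $O=\bigcup_t(I_t\cup-I_t)$. By monotonicity, intervals with $\lambda(t)>\mu(t)$ do not meet intervals with $\lambda(t)<\mu(t)$. So $N$ has constant sign on each component of $O$, and

$$u(y)=\operatorname{sgn}N(y)\cdot\min\{h(y),\operatorname{dist}(y,O^c)\}$$

is 1-Lipschitz. Let $h_t$ be the larger of the values of $h$ at the endpoints of $I_t$.

Suppose $|I_t|>12h_t$. By Lemma 3.2, $|\sqrt\alpha-\sqrt\lambda|$ and $|\sqrt\beta-\sqrt\mu|$ are at most $|I_t|/4$ at $t$. Hence $|\lambda(t)-\mu(t)|\le4|\alpha(t)-\beta(t)|$.

Suppose instead $0<|I_t|\le12h_t$. Consider the points of $I_t$ at distance between $|I_t|/48$ and $|I_t|/24$ from the endpoint attaining $h_t$. There $|u(y)|\ge|I_t|/48$ and $y\ge s_t/48$. Hence $(\lambda(t)-\mu(t))^2\le C\int_{I_t}y^2|u(y)|\,dy$.

Integrating over $t$ and using (3.7), we obtain

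$$W^2\le16\Delta^2+C\int uN. \tag{3.9}$$

*Step 2: a rational kernel.* Let

$$\kappa(v)=\frac{\sin^4(n\arctan v)}{n^3v^4}.$$

For real $v$ we have $0\le\kappa(v)\le\min(n,n^{-3}v^{-4})$, and $\kappa(v)\ge n/6$ when $|v|\le1/n$. Also,

$$\sin^2(n\arctan v)=\frac{2-q^n-q^{-n}}4,\qquad q=\frac{1+\mathrm iv}{1-\mathrm iv}.$$

So $\kappa$ is rational, vanishes at infinity and has poles only at $\pm\mathrm i$. On the circles $|v\mp\mathrm i|=1/4$ it satisfies $|\kappa|\le C^n$.

Put $\kappa_y(s)=\kappa((s-y)/\ell)/\ell$ with $\ell=2h(y)$, and put $\kappa_y=0$ if $h(y)=0$. Cauchy's formula on the two circles, with $\Phi_{\lambda\mu}(\bar\omega)=\overline{\Phi_{\lambda\mu}(\omega)}$, gives

$$\Big|\int N\kappa_y\Big|\le C^n\sup_{|\omega-y-\mathrm i\ell|=\ell/4}|\Phi_{\lambda\mu}(\omega)|.$$

These points are good for both vectors, because $\operatorname{Im}\omega\ge\frac32h(y)\ge h(\operatorname{Re}\omega)$. The corresponding discs in Lemma 3.1(b) lie within distance $9\ell/16$ of $y+\mathrm i\ell$, and hence in the cone over $y$. Therefore

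$$\Big|\int N\kappa_y\Big|\le C^n\Phi_{\alpha\beta}^*(y). \tag{3.10}$$

*Step 3: smoothing.* If $h(s)>0$ and $|y-s|\le h(s)/n$, then $\kappa_y(s)\ge n/(15h(s))$. Thus $\int\kappa_y(s)\,dy\ge1/8$. Since $uN\ge0$, $|u|\le h$ and $u$ is 1-Lipschitz, (3.10) yields

$$\frac18\int uN\le\iint u(s)N(s)\kappa_y(s)\,ds\,dy\le C^n\int h\Phi_{\alpha\beta}^*+\iint|s-y|\kappa_y(s)|N(s)|\,ds\,dy.$$

For the last term, use

$$|s-y|\kappa_y(s)\le\min\Big\{1,\frac{4h(y)^2}{n^2(s-y)^2}\Big\}.$$

On the region $|s-y|\le h(y)/2$ we have $h(y)\le2h(s)$. Integrating first in $y$ bounds its contribution by $16n^{-1}\int h|N|$. On the remaining region, integrating first in $s$ gives the bound $Cn^{-2}\int hN^*$. By (3.8), (3.9) and Hölder's inequality,

$$W^2\le C\big(\Delta^2+C^nU^{4/3}\Delta^{2/3}+WU/n+U^2/n^2\big).$$

Young's inequality gives $C^nU^{4/3}\Delta^{2/3}\le U^2/n^2+n^4C^{3n}\Delta^2$. Hence $W\le CU/n+C^n\Delta$. For $n\ge n_0$, the term $CW/n$ contained in $CU/n$ can be moved to the left side. ∎

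## 4. Improved estimators with vanishing risk ratio

We return to the Wishart model. Consider the estimator

$$\tilde\lambda=\operatorname*{arg\,min}\Big\{\|l/k-\mathcal M\mu\|:\ \mu_1\ge\dots\ge\mu_p\ge0,\ \sum_i\mu_i=\operatorname{tr}S/k\Big\}. \tag{4.1}$$

A minimizer exists by compactness, and we take the lexicographically first. This is a variant of the estimator of Ledoit and Wolf (2015). It uses the whole profile $\mathcal M\mu$ in place of its block averages, and it fixes the trace.

We first bound the noise in $l/k$. The proof compares particle systems of different sizes through the monotonicity of their repulsion, an idea used for log gases by Guillin *et al.* (2023).

**LEMMA 4.1.** *For all $p,k\ge1$ and every $\Sigma$, we have $E\|l/k-\mathcal M\lambda\|^2\le8Q/k$.*

PROOF. For $\sigma\ge0$, let $X$ and $Y$ be independent matrices of independent centred normal variables, of sizes $p\times k$ and $mp\times mk$. Row $i$ of $X$ has variance $(\lambda_i-\sigma)_+$. For each $i$, $m$ rows of $Y$ have variance $(\lambda_i-\sigma)_+/m$.

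Let $y_1\ge\dots\ge y_{mp}$ be the singular values of $Y$, padded with zeros. Let $x_1\ge\dots\ge x_{mp}$ be those of $X$, each repeated in a block of length $m$. Put

$$F_q=\frac1m\sum_u(x_u^q-y_u^q)^2\quad(q=1,2),\qquad T_\sigma=\sum_i(\lambda_i-\sigma)_+.$$

The expectations $EF_q$ are continuous in $\sigma$ and vanish at $\sigma=\lambda_1$.

Consider an interval of $\sigma$ on which exactly $j$ rows of $X$ are nonzero, and delete the zero rows of both matrices. The joint density $\varphi$ satisfies $-\partial_\sigma\varphi=\mathcal L\varphi$, where $\mathcal L=\frac12\nabla_X^2+\frac1{2m}\nabla_Y^2$. The function $F_q$ is a polynomial minus $2m^{-1}\sum_ux_u^qy_u^q$. By Ky Fan's maximum principle, this last sum is convex in each matrix separately. Its distributional Laplacians are therefore nonnegative measures, which dominate the classical ones. Consequently,

$$-\frac d{d\sigma}EF_q\le E\mathcal LF_q,$$

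where $\mathcal LF_q$ is computed on the open set of full measure on which each matrix has distinct positive singular values.

For such a $j\times k$ matrix, the standard perturbation formulas for its singular values $s_i$ are $|\nabla s_i|=1$ and

$$\nabla^2s_i=\frac{|k-j|}{s_i}+\sum_{i'\ne i}\Big(\frac1{s_i-s_{i'}}+\frac1{s_i+s_{i'}}\Big),\qquad\frac12\nabla^2s_i^2=\max(j,k)+\sum_{i'\ne i}\frac{s_i^2+s_{i'}^2}{s_i^2-s_{i'}^2}.$$

There are $j_0=\min(j,k)$ nonzero blocks. We group the interaction terms by pairs $u<v$.

In $\mathcal LF_1$, the gradient terms total $j_0+j_0/m$, and the terms containing $|k-j|$ are nonpositive. A pair in different blocks contributes

$$\frac1{m^2}\sum_\pm\{(x_u\pm x_v)-(y_u\pm y_v)\}\Big(\frac1{x_u\pm x_v}-\frac1{y_u\pm y_v}\Big)\le0.$$

A pair in the same block contributes $m^{-2}\{2-2x_u/(y_u+y_v)\}\le2m^{-2}$. Hence $\mathcal LF_1\le3j$, and integration gives $EF_1\le3T_\sigma$.

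In $\mathcal LF_2$, the gradient terms total $4\operatorname{tr}XX'+4m^{-2}\operatorname{tr}YY'$, and the terms containing $\max(j,k)$ cancel. A pair in the same block contributes $2m^{-2}(y_u^2+y_v^2)$. For a pair in different blocks, put

$$P=x_u^2+x_v^2,\qquad P'=y_u^2+y_v^2,\qquad\vartheta=\frac{y_u^2-y_v^2}{x_u^2-x_v^2}>0.$$

Its contribution is

$$\frac2{m^2}\Big(P+P'-\vartheta P-\frac{P'}\vartheta\Big)\le\frac2{m^2}\big(\sqrt P-\sqrt{P'}\big)^2\le\frac2{m^2}\{(x_u-y_u)^2+(x_v-y_v)^2\}.$$

Summing, we get

$$\mathcal LF_2\le4\operatorname{tr}XX'+6m^{-1}\operatorname{tr}YY'+2kF_1.$$

Since $E\operatorname{tr}XX'=m^{-1}E\operatorname{tr}YY'=kT_\sigma$, it follows that $E\mathcal LF_2\le16kT_\sigma$. As $\int_0^\infty T_\sigma\,d\sigma=Q/2$, we have $EF_2\le8kQ$ at $\sigma=0$. There $F_2=k^2\|l/k-a^{(m)}\|^2$. Fatou's lemma, as $m\to\infty$, finishes the proof. ∎

**THEOREM 4.1.** *For all integers $p,k,n\ge1$ and every $\Sigma$,*

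$$R(\tilde\lambda)\le\frac{C}{n^2}R_0+C^n\frac Qk.$$

*In particular, $R(\tilde\lambda)\le CR_0/\log^2(2+r^2/k)$ whenever $r^2\ge k$.*

PROOF. Let $\alpha=\mathcal M\lambda$ and $\xi=\operatorname{tr}S/(kT)$. Then $E\xi=1$ and $\operatorname{Var}\xi=2Q/(kT^2)\le2$. The vector $\xi\lambda$ is a candidate in (4.1), so

$$\|\mathcal M\tilde\lambda-\xi\alpha\|\le2\|l/k-\xi\alpha\|.$$

Lemma 4.1 and the identity $\|\alpha\|^2=Q+T^2/k$ give

$$E\|l/k-\xi\alpha\|^2\le24Q/k,\qquad\|\lambda-\alpha\|^2\le2R_0+16Q/k.$$

Also $E\|\xi\lambda-\lambda\|^2\le2Q/k$. The first assertion follows by applying Theorem 3.1 to $\xi\lambda$ and $\tilde\lambda$, squaring and taking expectations.

If $\Lambda=r^2/k\ge1$, then $r^2/(k+r)\ge\frac12\min(\Lambda,r)\ge\frac12\sqrt\Lambda$. So (2.1) gives $Q/k\le8R_0/\sqrt\Lambda$. Take the largest $n$ with $C^n\le\Lambda^{1/4}$, or $n=1$ if there is none. ∎

To pass from $l/k$ to other multiples, put

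$$\rho=\frac{k^2T^2}A=\frac{kr}{k+1+r},\qquad\text{so that}\quad\tfrac13\min(r,k)\le\rho\le\min(r,k). \tag{4.2}$$

**LEMMA 4.2.** *Let $p,k\ge2$. For every $c>0$, we have $R_0\le4(p/\rho)R(cl)$. If $c\ge1/(k+2)$ and $\rho\ge12$, then $R_0\le4R(cl)$.*

PROOF. We have $R_0\le2R(cl)+2(1-ck)^2T^2/\rho$. Considering the sum of the components gives $R(cl)\ge(1-ck)^2T^2/p$, which proves the first assertion.

If $c\ge1/k$, then $R_0\le R(cl)$ by Lemma 2.1. If $1/(k+2)\le c<1/k$, then (2.1) gives

$$2(1-ck)^2T^2/\rho\le8A/k^4\le64R_0/\rho^2\le R_0/2.\qquad∎$$

We now combine $\delta^0$ and $\tilde\lambda$. Let $K(y)=1$ if $c\ge1/(k+2)$, and $K(y)=p/y$ otherwise. By Theorem 4.1 and Lemma 4.2, there is an absolute constant $C_1\ge1$ such that

$$R(\tilde\lambda)\le f(\rho)R(cl)\quad\text{if }\rho\ge\sqrt k\ge12,\qquad\text{where }f(y)=\frac{C_1K(y)}{\log^2(2+y^2/k)}. \tag{4.3}$$

The function $f$ decreases to zero. Let $\rho_*$ be the least $y\ge\sqrt k$ with $f(y)\le1/4$, and put

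$$\hat\rho=\frac{(\operatorname{tr}S)^2}{\operatorname{tr}S^2},\qquad\phi(y)=\min\Big(1,\frac y{2\rho_*}\Big)^{10\log_2k},\qquad w=\phi(\hat\rho)\,1\{\hat\rho\ge2\}.$$

For a sufficiently large absolute constant $k_0\ge144$, define

$$\delta=(1-w)\delta^0+w\tilde\lambda\quad\text{if }k\ge k_0,\qquad\delta=\delta^0\quad\text{if }k<k_0. \tag{4.4}$$

This estimator depends only on $l,p,k$ and $c$.

**THEOREM 4.2.** *Let $2\le p\le k^2$ and $c>0$. For every $\Sigma$, the estimator (4.4) satisfies $R(\delta)<R(cl)$. Moreover:*

(1) *if $c\ge1/(k+2)$, then*
$$R(\delta)\le\frac C{\log^2(2+r^2/k)}\,R(cl);$$

(2) *if $c<1/(k+2)$, then*
$$R(\delta)\le\frac p{\min(r,k)}\cdot\frac C{\log^2(2+r^2/k)}\,R(cl).$$

PROOF. If $k<k_0$, then $r$ is bounded and everything follows from Theorem 2.1. Let $k\ge k_0$. By (2.3),

$$D_0:=R(cl)-R(\delta^0)\ge e_2(\lambda)/(Ck^4). \tag{4.5}$$

The statistics $\operatorname{tr}S$ and $\operatorname{tr}S^2$ are polynomials of degree at most four in independent standard normal variables. On such polynomials, all $L^q$ norms with $1\le q<\infty$ are equivalent, with constants depending only on $q$ (Janson (1997), Chapter 5). The Gaussian Poincaré inequality therefore gives

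$$\operatorname{Var}(\operatorname{tr}S^2)\le16E\operatorname{tr}(\Sigma S^3)\le C\lambda_1A^{3/2}\le CA^2/k.$$

So both statistics have relative variance at most $C/k$. By Markov's inequality with $q=160$, the event $\mathcal E=\{|\hat\rho/\rho-1|\le k^{-1/4}\}$ satisfies $P(\mathcal E^c)\le Ck^{-40}$. On $\mathcal E$ we have $\phi(\rho)/2\le\phi(\hat\rho)\le2\phi(\rho)$.

Let $L^0$ and $\tilde L$ be the losses of $\delta^0$ and $\tilde\lambda$. By convexity, the loss of $\delta$ is at most $(1-w)L^0+w\tilde L$. With $\xi=\operatorname{tr}S/(kT)$ as before, both $L^0$ and $\tilde L$ are at most $CT^2(1+\xi^2)$.

*Case $\rho\le\rho_*$.* Here $\phi(\rho)\le k^{-10}$, so $(Ew^4)^{1/4}\le Ck^{-10}$. When $w>0$, we have $(\operatorname{tr}S)^2\le4e_2(l)$, and hence

$$\tilde L\le Ck^{-2}e_2(l)(1+\xi^{-2}).$$

Minkowski's inequality for the minors $m_{ij}$ gives $\{Ee_2(l)^2\}^{1/2}\le Ck^2e_2(\lambda)$. Jensen's inequality gives $E\xi^{-8}\le E(\chi_k^2/k)^{-8}\le C$. By Hölder's inequality and (4.5),

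$$R(\delta)\le R(\delta^0)+Ck^{-10}e_2(\lambda)<R(cl).$$

*Case $\rho>\rho_*$.* Now $r\ge2$, so $T^2\le4e_2(\lambda)$. The contribution of $\mathcal E^c$ to the risk is thus at most $Ck^{-20}e_2(\lambda)$. On $\mathcal E$ we have $\hat\rho\ge2$. Since $R(\tilde\lambda)\le R(cl)/4$ by (4.3),

$$\begin{aligned}R(\delta)&\le\{1-\phi(\rho)/2\}R(\delta^0)+2\phi(\rho)R(\tilde\lambda)+Ck^{-20}e_2(\lambda)\\&\le R(cl)-D_0/2+Ck^{-20}e_2(\lambda)<R(cl).\end{aligned}$$

This proves dominance.

We next show that $R(\delta)\le Cf(\rho)R(cl)$. If $\rho\ge4\rho_*$, then $w=1$ on $\mathcal E$. By (4.3) and (4.5),

$$R(\delta)\le\{f(\rho)+Ck^{-16}\}R(cl),$$

which suffices because $f(\rho)\ge1/\log^2(2+k)$. If $\rho<4\rho_*$, then either $\rho<4\sqrt k$, or $f(\rho_*)=1/4$ and $f(\rho)\ge f(4\rho_*)\ge f(\rho_*)/C$. In both situations $f(\rho)\ge1/C$, so dominance gives the bound.

Finally, (4.2) and $r\le k^2$ imply $\log(2+r^2/k)\le C\log(2+\rho^2/k)$ and $p/\rho\le3p/\min(r,k)$. This proves (1) and (2). ∎

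*Remark 4.1.* Let $p\ge2$ and $k>p+1$, and construct $\delta$ with $c=c_k$. By (2.4) and Remark 2.1, this single estimator dominates every $cl$ with $c\ge c_k$, including $l/k$. It also dominates every estimator in case (1) of Dey's Theorem 2.1. The bound in (1.3) holds against each of them. We do not claim that it dominates the estimators in his case (2).

*Remark 4.2.* Theorem 4.1 and Lemma 4.2 also compare $\tilde\lambda$ with the multiple that is best at the true $\Sigma$. If $p\le k$, the condition number is bounded and $p^2/k\to\infty$, then $R(\tilde\lambda)/\min_cR(cl)\to0$ uniformly.

## 5. Limits of improvement

The bound in (1.3) tends to zero when $k=o(r^2)$. We now show that this range cannot be enlarged. Let $\Theta$ be the set of covariance matrices with all eigenvalues in $[1,4]$. On $\Theta$ we have $p/4\le r\le p$.

**THEOREM 5.1.** *For all $p,k\ge1$, all $c\in[1/(k+2),1/k]$ and every estimator $\delta$ based on $S$,*

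$$\sup_{\Sigma\in\Theta}\frac{R(\delta)}{R(cl)}\ge\frac1{C(1+p^2/k)^2}.$$

*Consequently, along any sequence of pairs $(p,k)$,*

$$\inf_\delta\sup_{\Sigma\in\Theta}\frac{R(\delta)}{R_0}\to0\quad\text{if and only if}\quad p^2/k\to\infty.$$

PROOF. Let $\tau=\frac14\min(1/p,1/\sqrt k)$. Consider the $2^p$ diagonal matrices in $\Theta$ with

$$s_j=\sqrt{\lambda_j}\in\{2-j/p,\ 2-j/p+\tau\}.$$

Raising one $s_j$ changes $\lambda_j$ by at least $2\tau$. The Kullback–Leibler divergence of the new law of $S$ from the old is at most $k(3\tau)^2/4$, so their total variation distance is at most $1/2$. The two-point bound in each coordinate shows that the average risk of $\delta$ over the family is at least

$$\frac{p\tau^2}2\ge\frac p{32(k+p^2)}.$$

It remains to prove that $R(cl)\le C(p/k+p^3/k^2)$ on this family. For $k<p$, this follows from $R(cl)\le A/k^2+Q$. Let $k\ge p$, and put $\zeta=s_j+\mathrm i\eta$ and $\ell_j=1+\log\{p/\min(j,p+1-j)\}$. Uniformly in $\eta>0$,

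$$G_\lambda(\zeta)=\frac{s_j^2}{2k}\sum_m\frac1{\zeta-s_m}+O(p/k).$$

In the sum, the term $m=j$ has modulus $1/\eta$. Replacing $s_j-s_m$ by $(m-j)/p$ in the other terms changes the sum by $O(p)$. After this replacement, the pairs $m=j\pm q$ contribute at most

$$\sum_{q\ge1}\frac{2\eta}{q^2/p^2+\eta^2}\le\pi p,$$

and the unpaired terms contribute at most $p\ell_j$. Thus $|G_\lambda(\zeta)|\le C(\eta^{-1}+p\ell_j)/k$. So $s_j+\mathrm i\eta_j$ is good for $\eta_j=C(k^{-1/2}+p\ell_j/k)$, with $C$ large enough.

Since $\sum_j\ell_j^4\le Cp$, Lemma 3.2 gives

$$\|\mathcal M\lambda-\lambda\|^2\le C\sum_j(\eta_j^2+\eta_j^4)\le C(p/k+p^3/k^2).$$

By Lemma 4.1, $R_0$ has a bound of the same form. So does $R(cl)\le2R_0+8A/k^4$. This proves the inequality, and with it the necessity of $p^2/k\to\infty$. Sufficiency follows from Theorem 4.1. ∎

*Remark 5.1.* When $2\le p\le k^2$, Theorem 4.2 shows that the criterion in Theorem 5.1 is unchanged if $\delta$ must also dominate $l/k$ at every $\Sigma$. We have not shown that the power of the logarithm in (1.3) is optimal. The absolute constants, including $C_1$ and $k_0$ in (4.4), are large and have not been evaluated, and we give no efficient algorithm for (4.1). The estimator (2.2) involves no unspecified constants.
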